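# Penalty bases for Bayesian adaptive spline smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive smoothing splines let the penalty vary along the design, and its logarithm is often expanded in a small basis. We ask how large that basis has to be. The setting is Gaussian regression with known variance on a regular lattice of $n$ points, a difference penalty of order $p$, and a curve with $p$ bounded derivatives apart from a bounded number of well separated jumps. For the leading cosines used by Yue, Speckman and Sun, and for splines with equally spaced subknots, we find the exact order of the minimax risk of data-driven penalties at every basis size $m$ above a fixed constant. The optimal rate requires $m$ of order $n^{(2p-1)/(2p+1)}$ with constant or linear splines, $n^{2p/(2p+1)^2}$ with splines of higher degree, and $n^{2p/(2p+1)^2}(\log n)^{1/(2p+1)}$ with cosines. No prior gives a smaller worst-case posterior expected loss. A Gaussian prior with heavy-tailed hyperpriors attains the bounds when $m\log n\le n^{1/(2p+1)}$. If the cosines need not be the leading ones, three suffice for a data-driven penalty to attain the optimal rate on curves with one jump.

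**Keywords** Adaptive smoothing · Dimension reduction · Jump discontinuity · Minimax rate · Remez inequality · Subknots

## 1 Introduction

A spline with one smoothing parameter cannot follow a jump without undersmoothing the rest of the curve. A common remedy is to let the penalty depend on location and to model its logarithm by a second function. In the Bayesian adaptive smoothing spline (BASS) of Yue et al. (2012), which builds on Lang et al. (2002), this function is a random walk. To speed up their sampler, Yue et al. keep only the first $m$ eigenvectors of the random walk's structure matrix, which are cosines. They use $m=20$ for a curve with a peak and $m=60$ for a curve with a jump. They regard $m$ as comparable to the number of subknots in Bayesian adaptive P-splines (BAPS), where the log-penalty is a spline of degree $q$, and they confine attention to $q=0$ or $1$.

The truncation is offered as a computational device, but it also limits the smoothers that the method can use. We determine what this costs for piecewise smooth curves on a regular lattice. The two reductions turn out not to be comparable. For the cubic case $p=2$, the optimal rate needs about $n^{4/25}$ cosines, but $n^{3/5}$ subknots when $q\le1$. Raising the degree to $q=2$ brings the number of subknots down to $n^{4/25}$. The smaller exponent comes from penalties that are enormous on both sides of a jump and small at the jump itself. Such penalties locate a jump far more finely than the apparent resolution $1/m$ of the basis.

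Low-dimensional models for the penalty were developed by Ruppert and Carroll (2000), Baladandayuthapani et al. (2005), Pintore et al. (2006) and Krivobokova et al. (2008). The closest theory is that of Wang et al. (2013), who derived asymptotic bias and variance for a given smooth penalty function, and of Kim and Huo (2014), who proved the asymptotic optimality of generalized cross-validation among piecewise constant penalties. The number of knots in the *first* layer of a P-spline is well understood (Claeskens et al. 2009; Huang and Su 2021; Bach and Klein 2021). It is also known that linear estimators and common Gaussian process priors fail to adapt spatially (Donoho and Johnstone 1998; Agapiou and Wang 2024; Ročková and Rousseau 2024), while wavelet methods attain the optimal rate despite jumps (Hall et al. 1999). To our knowledge, none of this work gives the rate as a function of the dimension of the second layer, or shows how it depends on the basis.

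Section 2 treats cosines and Sect. 3 treats subknots. Section 4 transfers the results to posterior distributions. Section 5 works out the cubic case, and Sect. 6 lists the limitations. All proofs are in the Appendix.

## 2 Bayesian adaptive smoothing splines

### 2.1 The smoother and its risk

Suppose that

$$y_i=f(i/n)+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}N(0,1),\qquad i=1,\dots,n .$$

We also write $f$ for the vector of values $f(i/n)$, and $\|\cdot\|$ for the Euclidean norm. Fix $p\ge1$ and put $N=n-p$. Let $B$ be the $N\times n$ matrix of $p$th forward differences, $(Bz)_k=\Delta^pz_k$. Given a log-penalty $\theta=(\theta_1,\dots,\theta_N)$, the BASS prior on the vector $z$ of function values is

$$[z\mid\theta]\propto|A_\theta|_+^{1/2}\exp\left(-\tfrac12z'A_\theta z\right),\qquad A_\theta=B'\operatorname{diag}(e^{\theta_1},\dots,e^{\theta_N})B,$$

where $|\cdot|_+$ is the product of the positive eigenvalues. In the notation of Yue et al., $\theta_k=\log\xi_1+\gamma_{k+p}$. The conditional posterior is

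$$(z\mid\theta,y)\sim N(S_\theta y,S_\theta),\qquad S_\theta=(I+A_\theta)^{-1}.$$

Fix an integer $J\ge1$ and constants $L\ge2$ and $0<d_0\le1/4$. Let $\mathcal F$ consist of the left-continuous functions on $[0,1]$ that satisfy two conditions.

* There are at most $J$ breakpoints, at distance at least $d_0$ from each other and from $0$ and $1$.
* Between breakpoints, $f$ is $p$ times continuously differentiable and $|f^{(j)}|\le L$ for $0\le j\le p$.

For a linear space $V$ of log-penalties, define

$$R(V)=\inf_{\hat\theta}\ \sup_{f\in\mathcal F}\ E\|S_{\hat\theta}\,y-f\|^2 .$$

The infimum is over all rules, possibly randomized, that choose $\hat\theta\in V$ from the data. The mean squared error per observation is $R(V)/n$. Three quantities govern the results:

$$T=n^{1/(2p+1)},\qquad a=\frac{n}{m^{2p+1}},\qquad b=\Big(\frac nm\Big)^{1/2}(\log n)^{-1/4}.$$

The first is the minimax order of the total squared error over $\mathcal F$ among all estimators.

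Throughout, $C$, $c$ and the constants implied by $\asymp$ depend only on $p,J,L,d_0$ and, for splines, the degree $q$. Statements hold for all large $n$, uniformly over $m_0\le m\le N$, where $m_0$ is another such constant.

### 2.2 The leading eigenvectors

It is convenient to write $\theta_k=\theta(k)$ for a function $\theta$ on $[\frac12,N+\frac12]$. Put $\omega(x)=(x-\frac12)/N$. The eigenvectors of the first order structure matrix are $\cos\{j\pi\omega(k)\}$ for $0\le j<N$. The reduction of Yue et al. (2012, Sect. 4.2), which follows van der Linde (2003), therefore restricts $\theta$ to

$$\mathcal C_m=\operatorname{span}\{\cos(j\pi\omega):0\le j<m\}.$$

**Theorem 1** *For the leading $m$ cosines,*

$$R(\mathcal C_m)\asymp T+a\log(1+b/a).$$

*In particular, $R(\mathcal C_m)=O(T)$ along a sequence $m=m_n$ if and only if $m$ is at least of order $n^{2p/(2p+1)^2}(\log n)^{1/(2p+1)}$.*

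The proof is in Appendices A.1 and A.2. The following heuristic explains the formula. A penalty $e^\theta=h^{2p}$ acts like a bandwidth of $h$ sites. If $\theta$ has a well of width $w$ at a jump, the squared bias there is about $h$ and the variance is about $w/h$, for a total of $\sqrt w$ at best. As long as $\theta=O(\log n)$, its curvature is limited and $w$ is at least of order $(n/m)/\sqrt{\log n}$. This gives the cost $b$.

A narrower well requires $\theta$ to be very large nearby. Where that happens the fit is forced to be a polynomial, at a cost $a$ for each stretch of $n/m$ sites. Each stretch given up in this way narrows the well by a constant factor. Minimizing $sa+be^{-cs}$ over the number $s$ of stretches gives $a\log(1+b/a)$.

*Remark 1* When $a\log(1+b/a)\ge T$, the lower bound holds at the single curve $x^p/p!+1(x>\xi)$, for a suitable $\xi$. With probability tending to one, it holds for all $\theta\in\mathcal C_m$ simultaneously. It therefore applies even to an oracle that knows both $f$ and $y$.

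### 2.3 Other eigenvectors

The polynomial growth in Theorem 1 comes from keeping the *leading* eigenvectors. A bounded number of others is enough.

**Theorem 2** *Let $M=\lceil T\rceil$ and $V=\operatorname{span}\{\cos(jM\pi\omega):0\le j\le2J\}$. Then $R(V)\asymp T$.*

The proof is in Appendix A.3. For one jump, $V$ has dimension three. Its members can make the smoother arbitrarily close to a piecewise polynomial fit on a periodic grid, and the grid can be shifted to pass through the jump.

## 3 Bayesian adaptive P-splines

We now keep the lattice prior on $z$ and model $\theta$ as BAPS does. Divide the range of $\omega$ into $m$ equal cells. Let $\mathcal S_{m,q}$ be the splines of degree $q$ with simple subknots at the $m-1$ interior cell boundaries. For $p=1$ and $p=2$, the resulting model is the adaptive P-spline of degree $p-1$ with a first-layer knot at every available design point.

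**Theorem 3** *For equally spaced subknots,*

$$R(\mathcal S_{m,q})\asymp\begin{cases}T+(n/m)^{1/2},&q=0\text{ or }1,\\[2pt] T+\min(a,b),&q\ge2.\end{cases}$$

*In particular, $R(\mathcal S_{m,q})=O(T)$ if and only if $m$ is at least of order $n^{(2p-1)/(2p+1)}$ for $q\le1$, and at least of order $n^{2p/(2p+1)^2}$ for $q\ge2$.*

The proof is in Appendices A.1 and A.2, and the analogue of Remark 1 holds. A constant or linear piece cannot have a strict minimum inside a cell, whereas a quadratic can have an arbitrarily sharp one. Since B-splines have local support, only a bounded number of cells must then be given up. This is why the logarithm in Theorem 1 disappears.

## 4 Fully Bayesian estimation

Write $\theta=\log\xi_1+\sum_j\phi_jv_j$. For $\mathcal C_m$, let $v_1,\dots,v_{m-1}$ be the nonconstant cosines, normalized to unit Euclidean length, and let $\lambda_j=4\sin^2\{j\pi/(2N)\}$ be their eigenvalues. For $\mathcal S_{m,q}$, let the $v_j$ be the nonconstant members of the truncated power basis in $\omega$, and let $\lambda_j=1$. Consider the prior

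$$(\phi_j\mid\xi_1,\xi_2)\overset{ind}{\sim}N\{0,(\xi_1\xi_2\lambda_j)^{-1}\},\qquad \log\xi_1,\ \log\xi_2\overset{iid}{\sim}\text{standard Cauchy}.\tag{1}$$

The Gaussian stage is that of Yue et al., extended in the obvious way to $q\ge2$. The hyperpriors have heavier tails than theirs; see Agapiou and Castillo (2024) for the use of heavy tails to obtain adaptation. Because the error variance is known, the marginal likelihood of $\theta$ is bounded and the posterior is proper.

**Theorem 4** *Let $V$ be $\mathcal C_m$ or $\mathcal S_{m,q}$.*

(a) *For every prior on $\theta\in V$ that gives a proper posterior,*
$$\sup_{f\in\mathcal F}E\,E\big(\|z-f\|^2\mid y\big)\ge R(V).$$

(b) *Under prior (1),*
$$\sup_{f\in\mathcal F}E\,E\big(\|z-f\|^2\mid y\big)\le C\{R(V)+m\log n\}.$$

The proof is in Appendix A.4. Part (a) remains true if the error precision $\tau$ is given a prior and $A_\theta$ is replaced by $\tau A_\theta$, because the conditional mean of $z$ is still $S_\theta y$. By Jensen's inequality, the bound in (b) also holds for the posterior mean.

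The two parts match whenever $m\log n\le T$. Since $2p/(2p+1)^2<1/(2p+1)$, this range includes the critical dimensions for cosines and for $q\ge2$.

## 5 Example

Table 1 shows the results for cubic smoothing, $p=2$. For cosines and for $q\ge2$, the error falls slowly until $m$ reaches about $n^{1/9}$. It then falls like $m^{-5}$ until it reaches the optimal rate. Constant and linear subknot expansions never enter this fast phase.

**Table 1** Order of $R(V)/n$ for $p=2$, ignoring logarithmic factors

| Range of $m$ | Leading cosines, or subknots with $q\ge2$ | Subknots with $q\le1$ |
|---|---|---|
| $m\le n^{1/9}$ | $(nm)^{-1/2}$ | $(nm)^{-1/2}$ |
| $n^{1/9}\le m\le n^{4/25}$ | $m^{-5}$ | $(nm)^{-1/2}$ |
| $n^{4/25}\le m\le n^{3/5}$ | $n^{-4/5}$ | $(nm)^{-1/2}$ |
| $m\ge n^{3/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |

## 6 Summary and discussion

For curves with jumps, the dimension that a log-penalty needs depends strongly on the basis. A fixed number of leading cosines or subknots improves on the non-adaptive rate $n^{-1/2}$ by at most a factor $(\log n)^{1/4}$. With a growing basis, quadratic subknot expansions can be better than linear ones by a power of $n$.

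The results have several limits. The upper bounds assume a known error variance. Theorem 4(b) is not claimed for the Pareto and inverse gamma hyperpriors of Yue et al., since the proof uses values of $\log\xi_1$ that can be as large as a power of $n$. The basis-dependent lower bounds cover every selected smoother and every posterior distribution, but not the posterior mean, which averages over smoothers. Theorem 2 concerns a selected penalty, and its frequency depends on $n$ and $p$. Finally, we have not tracked constants, so the results do not prescribe $m$ at a given sample size.

## Appendix A. Proofs

Put

$$\Lambda=\log n,\qquad \ell=N/m,\qquad H=n^{2p/(2p+1)}.$$

Then $T=n/H$, $H^{2p+1}=n^{2p}$, $a\asymp\ell^{2p+1}n^{-2p}$ and $b\asymp\ell^{1/2}\Lambda^{-1/4}$. The function $a\log(1+b/a)$ is increasing in both arguments and is at most $b$. Define

$$\mathcal E_\theta(f)=f'(I-S_\theta)f=\min_z\{\|f-z\|^2+z'A_\theta z\},\qquad \mathcal L_\theta=\sum_\alpha\log(1+1/\alpha),$$

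where $\alpha$ runs over the $N$ positive eigenvalues of $A_\theta$. The marginal likelihood of $\theta$ is proportional to $\exp[-\{\mathcal E_\theta(y)+\mathcal L_\theta\}/2]$.

We use the following elementary facts. The function $\mathcal E_\theta^{1/2}$ is a seminorm. The quantity $\mathcal L_\theta$ decreases in each $\theta_k$. Changing every $\theta_k$ by at most one changes $\mathcal E_\theta$ and $\mathcal L_\theta$ by at most a factor $e$. From $-\log(1-s)\ge s+s^2/2$,

$$\operatorname{tr}S_\theta+\tfrac12\operatorname{tr}S_\theta^2\le\mathcal L_\theta+3p/2.\tag{2}$$

Finally, $B$ is a product of $p$ first difference matrices, so its $N$ singular values are at least $n^{-p}$.

We need five lemmas. The first is a form of Weyl's eigenvalue count.

**Lemma 1** *Suppose $\theta_1,\dots,\theta_N$ consists of at most $M$ monotone runs, and let $W=\sum_k\min\{1,e^{-\theta_k/(2p)}\}$. Then*

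(a) $\operatorname{tr}S_\theta\le C(\operatorname{tr}S_\theta^2+M\Lambda)$;

(b) *if $\theta\ge0$, then $\mathcal L_\theta\le C(W+M\Lambda^2)$.*

*Proof* Cut $\{1,\dots,N\}$ into $M'\le CM\Lambda$ intervals on each of which $\theta<0$, or $\theta\ge2p\Lambda$, or $\theta$ is non-negative and varies by at most one. Delete from $A_\theta$ every difference whose sites do not all lie in one interval. This is a change of rank at most $pM'$, and it leaves a block diagonal matrix with a zero block for the last $p$ sites.

The block of an interval of length $\nu$ lies between $\min e^\theta$ and $\max e^\theta$ times the unweighted structure matrix. That matrix differs by rank at most $p$ from a circulant with eigenvalues $\{2\sin(\pi j/\nu)\}^{2p}$, $0\le j<\nu$. Hence the number $\mathcal N(t)$ of eigenvalues of $A_\theta$ not exceeding $t$ satisfies

$$\mathcal N(t)\le CM'+Ct^{1/(2p)}(W+1)+\#\{k:\theta_k<0\},\qquad \mathcal N(1)\ge cW-CM'.$$

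Therefore $\operatorname{tr}S_\theta=\int_0^\infty\mathcal N(t)(1+t)^{-2}dt\le C(W+M')$, while $\operatorname{tr}S_\theta^2\ge\mathcal N(1)/4$. This proves (a).

If $\theta\ge0$, the positive eigenvalues are at least $n^{-2p}$. Thus $\mathcal L_\theta\le\int_{n^{-2p}}^\infty\mathcal N(t)\{t(1+t)\}^{-1}dt$, which gives (b). □

For $f\in\mathcal F$, call $\lfloor n\xi\rfloor$ a *break site* if $\xi$ is a breakpoint. Let $d=d(x)$ be the distance from $x$ to the nearest break site. For $T\le w\le n$, put

$$\theta_-=p\log w,\qquad\theta_+=2p\log H,\qquad D=\theta_+-\theta_-\in[\Lambda/3,\,2p\Lambda].$$

**Lemma 2** *Suppose that $\theta$ satisfies the following conditions.*

(i) *$\theta\le\theta_-+C$ where $d\le w$.*

(ii) *$\theta\ge\theta_--C+c\min\{(d/w)^2,\Lambda\}$ everywhere, and $\theta\ge\theta_+-C$ where $d\ge w\Lambda$.*

(iii) *There are $K\ge0$ intervals $I_j$ of length at most $C\max(\ell,H)$ whose $H$-neighborhoods $I_j^+$ are disjoint, such that $\theta\le\theta_++C$ on $I_j^+\setminus I_j$ and $\sum_{k\notin\cup I_j}e^{\theta_k}\le CnH^{2p}$.*

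*Then $\mathcal E_\theta(f)+\mathcal L_\theta\le C\{T+\sqrt w+K(a+1)\}$.*

*Proof* Let $h=\sqrt w$. The lower envelope in (ii) is non-negative and has a bounded number of monotone runs. For this envelope,

$$W\le Ch^{-1}(w+w\Lambda n^{-c})+Cn/H\le C(h+T).$$

Lemma 1(b) and monotonicity give $\mathcal L_\theta\le C(h+T)$.

Write $f$ as $g$ plus at most $J$ terms $P(x)1(x>\xi)$. Here each $P$ is a polynomial of degree less than $p$ with bounded coefficients, and $g^{(p-1)}$ is $L$-Lipschitz. For a term of the second kind, let $z$ be obtained by replacing the indicator with a smooth step that changes within $h$ sites of the break. The squared approximation error is at most $Ch$. The vector $Bz$ is $O(h^{-p})$ and vanishes beyond distance $h+p\le w$ from the break. By (i), $z'A_\theta z\le Ch$.

For $g$, take $z=g-\sum_j\zeta_j(g-P_j)$, where $P_j$ is the Taylor polynomial of degree $p-1$ at a point of $I_j$. The cutoff $\zeta_j$ equals one within distance $H/3$ of $I_j$, vanishes beyond distance $2H/3$, and has $r$th derivative $O(H^{-r})$. Put $\lambda=\max(\ell,H)$. In lattice units, the $r$th derivative of $g-P_j$ is $O(\lambda^{p-r}n^{-p})$ on $I_j^+$, for $r\le p$. Consequently:

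* $Bz=0$ on $I_j$;
* $|Bz|\le C(\lambda/H)^pn^{-p}$ on $I_j^+\setminus I_j$;
* $|Bz|\le Ln^{-p}$ elsewhere.

By (iii),

$$\mathcal E_\theta(g)\le CK\lambda^{2p+1}n^{-2p}+CKH\lambda^{2p}n^{-2p}+CnH^{2p}n^{-2p}\le C\{K(a+1)+T\}.\qquad\square$$

The next lemma is a standard model selection argument in the manner of Birgé and Massart (2001).

**Lemma 3** *Let $\Theta$ be a set of log-penalties such that $\{S_\theta:\theta\in\Theta\}$ contains a $1/n$-net in operator norm of size at most $n^\kappa$, where $\kappa\ge1$. For each $f\in\mathcal F$, with probability at least $1-n^{-4}$, every $\theta\in\Theta$ satisfies*

$$\tfrac12\mathcal E_\theta(f)-\operatorname{tr}S_\theta-\tfrac14\operatorname{tr}S_\theta^2-C\kappa\Lambda\le\mathcal E_\theta(y)-\|\varepsilon\|^2\le\tfrac32\mathcal E_\theta(f)+C\kappa\Lambda,\tag{3}$$

$$\|S_\theta y-f\|^2\le C\{\mathcal E_\theta(f)+\operatorname{tr}S_\theta+\kappa\Lambda\}.\tag{4}$$

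*If $|\Theta|\le n^\kappa$ and $\hat\theta$ minimizes $\mathcal E_\theta(y)+3\operatorname{tr}S_\theta$ over $\Theta$, then*

$$E\|S_{\hat\theta}y-f\|^2\le C\min_{\theta\in\Theta}\{\mathcal E_\theta(f)+\operatorname{tr}S_\theta\}+C\kappa\Lambda.\tag{5}$$

*Proof* Write $S=S_\theta$. We have

$$\mathcal E_\theta(y)-\|\varepsilon\|^2=\mathcal E_\theta(f)+2f'(I-S)\varepsilon-\varepsilon'S\varepsilon .$$

The variable $f'(I-S)\varepsilon$ is centered Gaussian with variance at most $\mathcal E_\theta(f)$. By Lemma 1 of Laurent and Massart (2000), $\varepsilon'S\varepsilon\le\operatorname{tr}S+2(t\operatorname{tr}S^2)^{1/2}+2t$ with probability at least $1-e^{-t}$. Take $t=(\kappa+5)\Lambda$ and a union bound over the net. This gives

$$2|f'(I-S)\varepsilon|\le\tfrac12\mathcal E_\theta(f)+C\kappa\Lambda,\qquad \varepsilon'S\varepsilon\le\operatorname{tr}S+\tfrac14\operatorname{tr}S^2+C\kappa\Lambda$$

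on the net. When $\|\varepsilon\|^2\le2n$, moving off the net changes every term by $O(1)$. This proves (3). It also proves (4), because $\|Sy-f\|^2\le2\mathcal E_\theta(f)+2\varepsilon'S\varepsilon$.

By (3), the selection criterion minus $\|\varepsilon\|^2$ lies between two positive multiples of $\mathcal E_\theta(f)+\operatorname{tr}S$, up to $C\kappa\Lambda$. Now (4) gives (5). The exceptional event contributes $o(1)$, since the loss never exceeds $C(n+\|\varepsilon\|^2)$. □

**Lemma 4** *If $V$ has dimension at most $v$, where $v\ge1$, then $\{S_\theta:\theta\in V\}$ contains a $1/n$-net of size at most $n^{Cv}$.*

*Proof* Let $\beta_k'$ be row $k$ of $B$. Let $S^{(k)}$ be the smoother with the $k$th penalty term deleted, and put $s_k=\beta_k'S^{(k)}\beta_k\le4^p$. Choose $z$ with $Bz$ equal to the $k$th unit vector and $\|z\|\le n^p$. Then $S^{(k)}z=z$, so the Cauchy–Schwarz inequality gives $s_k\ge n^{-2p}$. By the Sherman–Morrison formula,

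$$\Big\|\frac{\partial S_\theta}{\partial\theta_k}\Big\|=e^{\theta_k}\|S_\theta\beta_k\|^2\le\frac{e^{\theta_k}s_k}{(1+e^{\theta_k}s_k)^2}\le\min\{1,n^{2p}e^{-|\theta_k|}\}.$$

Partition the real line by a grid of mesh $n^{-2}$ covering $[-(2p+3)\Lambda,(2p+3)\Lambda]$, with two unbounded classes. If each coordinate of $\theta$ lies in the same class as that of $\theta'$, then $\|S_\theta-S_{\theta'}\|\le1/n$. The pattern of classes is determined by position relative to at most $n^4$ hyperplanes in $V$. There are at most $n^{Cv}$ such patterns. □

The last lemma is a discrete Remez-type inequality. Its proof uses the local argument familiar from the Logvinenko–Sereda theorem (Kovrijkine 2001). We also use Bernstein's inequality, which for $\theta\in\mathcal C_m$ reads $\sup|\theta^{(j)}|\le(\pi/\ell)^j\sup|\theta|$ (Borwein and Erdélyi 1995).

**Lemma 5** *Divide $[\frac12,N+\frac12]$ into $Qm$ equal subcells, where $Q\ge53$. Suppose $\theta\in\mathcal C_m$, and all but at most $s$ subcells contain a point where $|\theta|\le U$. If $3(s+1)\le Qm$, then $\sup|\theta|\le2(6e)^{s+1}U$.*

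*Proof* Let $|\theta|$ attain its maximum at $x^*$, and put $r=s+1$ and $\lambda=\ell/Q$. Take $3r$ consecutive subcells, one of which contains $x^*$. In them we can choose $r$ points at mutual distance at least $\lambda$ where $|\theta|\le U$. At $x^*$, the Lagrange interpolant through these points has absolute value at most

$$U\sum_{j=1}^r\frac{(3r)^{r-1}}{(j-1)!(r-j)!}\le(6e)^rU .$$

By Bernstein's inequality, the interpolation error is at most

$$\frac{(3r\lambda\pi/\ell)^r}{r!}\,|\theta(x^*)|\le(3\pi e/Q)^r|\theta(x^*)|\le\tfrac12|\theta(x^*)|.\qquad\square$$

### A.1 Proof of the lower bounds in Theorems 1 and 3

The bound $R(V)\ge cT$ holds for every $V$. It follows from Assouad's lemma (Tsybakov 2009, Sect. 2.7), applied to about $T$ disjoint bumps of width $H/n$ and height $c(H/n)^p$. Each bump has squared lattice norm of order $H^{2p+1}n^{-2p}=1$.

Let $\rho$ be the second term in the asserted rate, that is, $a\log(1+b/a)$, $\min(a,b)$ or $(n/m)^{1/2}$. We may assume $\rho\ge T$. Since $\rho\le C\sqrt\ell$, this implies $\ell\ge cT^2$. For cosines and for $q\ge2$, it also implies $a\ge1$.

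Divide $[\frac12,N+\frac12]$ into $m$ equal cells, and each cell into $Q$ equal subcells. Here $Q\ge53$ is an odd constant, with $Q\ge2q+3$ for splines. Let $x_0$ be the midpoint of a central cell, let $i_0=\lfloor x_0\rfloor$, and take

$$f_i=(i/n)^p/p!+1(i>i_0).$$

These are the values of a member of $\mathcal F$. We show that, for a small constant $\eta>0$, with probability tending to one no $\theta\in V$ satisfies

$$\|z-f\|^2\le\eta\rho,\qquad\text{where } z=S_\theta y.\tag{6}$$

None of the events used below depends on $\theta$. Suppose that (6) holds.

*Step 1: extreme values of $\theta$.* Call a subcell *stiff* if $\theta>(2p+5)\Lambda$ throughout it, and *loose* if $\theta<-(2p+5)\Lambda$ throughout it. For a subcell $I$, let $I'$ be its sites at distance more than $p$ from its ends. With probability tending to one, $\|y\|^2\le Cn$ and $\sum_{I'}\varepsilon_i^2\ge|I'|/2$ for every subcell. Also $z'A_\theta z\le\|y\|^2$.

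On a loose subcell, $|e^{\theta_k}(Bz)_k|\le e^{\theta_k/2}\|y\|\le Cn^{-2}$. Since $y-z=A_\theta z$, we get $|z_i-y_i|\le Cn^{-2}$ on $I'$. The squared error on $I'$ is then at least $c\ell$, contrary to (6). So no subcell is loose.

On a stiff subcell, $|(Bz)_k|\le Cn^{-p-2}$. Hence $z$ is within $Cn^{-2}$ of a polynomial of degree less than $p$ on $I'$. If the subcell contains $x_0$, the jump lies at its center and the squared error is at least $c\ell$. So that subcell is not stiff. On any other subcell, the squared distance of $f$ from such polynomials is at least $c\ell^{2p+1}n^{-2p}$. When $a\ge1$, the number $s$ of stiff subcells therefore satisfies

$$s\le C\eta\rho/a.\tag{7}$$

*Step 2: regularity of $\theta$.* Put $\Gamma=\Lambda(1+b/a)^{1/2}$ for cosines and $\Gamma=\Lambda$ for splines. We claim that, on the cell containing $x_0$,

$$|\theta^{(j)}|\le C\Gamma\ell^{-j},\qquad1\le j\le p+2,\tag{8}$$

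with $C$ independent of $\eta$. By continuity, each subcell that is neither stiff nor loose contains a point where $|\theta|\le(2p+5)\Lambda$.

* For cosines, (7) reads $s\le C\eta\log(1+b/a)$. If $b\le a$, then $s=0$ for small $\eta$. If $b>a$, then $m\ge n^{1/(4p+1)}$ and $s\le C\Lambda$. In both cases Lemma 5 applies, and for small $\eta$ it gives $\sup|\theta|\le C\Gamma$. Bernstein's inequality yields (8).
* For $q\ge2$, (7) gives $s=0$ for small $\eta$. The polynomial piece on the central cell is then $O(\Lambda)$ at $q+1$ points separated by at least $\ell/Q$. Lagrange interpolation yields (8).
* For $q\le1$, the linear piece is at most $(2p+5)\Lambda$ somewhere in the middle subcell. It is at least $-(2p+5)\Lambda$ somewhere in each end subcell. Its slope is therefore $O(\Lambda/\ell)$.

Put $w=\ell/4$ if $q\le1$ and $w=\ell/\sqrt\Gamma$ otherwise, and let $h=\sqrt w$. Then $h\ge c\rho$. For cosines this follows from $\log(1+x)\le Cx(1+x)^{-1/8}$.

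In all cases $\Gamma\le\ell^{1/3}$ and $h\le\ell^{1/2}$. Writing $\delta=e^\theta$, we get from (8) that

$$|\delta^{(j)}|\le C\ell^{-2j/3}\delta,\qquad 1\le j\le p.\tag{9}$$

Taylor's formula also shows that $\theta\le\theta(x_0)+C$ on at least one of $[x_0-w,x_0]$ and $[x_0,x_0+w]$. Indeed, choose the side on which the linear term is non-positive. The remainder is zero if $q\le1$, and is at most $C\Gamma w^2/\ell^2=C$ otherwise.

*Step 3: test vectors.* Since $(I+A_\theta)z=y$, every vector $\psi$ satisfies

$$(\psi+A_\theta\psi)'(z-f)=\psi'\varepsilon-\psi'A_\theta f.\tag{10}$$

Take $\psi_i=\chi\{(i-x)/h\}$, where $\chi$ is a fixed smooth function supported in $(-1,1)$ and $|x-x_0|\le w$. Let $g_i=(i/n)^p/p!$, so that $Bg\equiv n^{-p}$. By (9) and the Leibniz rule for differences,

$$\|\psi+A_\theta\psi\|\le C\sqrt h\,\{1+\delta(x)h^{-2p}\},\qquad|\psi'A_\theta g|\le C\delta(x)h^{1-p}n^{-p}.\tag{11}$$

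*Case 1: $\delta(x_0)\ge h^{2p}$.* Take $x=i_0$ and $\chi(t)=t^{2p-1}$ near zero. Summation by parts shows that the step in $f$ contributes $\pm\nabla^{p-1}(\delta\,\Delta^p\psi)_{i_0}$ to $\psi'A_\theta f$, where $\nabla$ is the backward difference.

Within a bounded distance of $i_0$, all differences of $\psi$ of orders $p$ to $2p-1$ are $O(h^{1-2p})$. The one of order $2p-1$ equals $(2p-1)!\,h^{1-2p}$. By (9), the step therefore contributes

$$(1+o(1))\,(2p-1)!\,\delta(x_0)h^{1-2p}$$

in absolute value, which is at least $ch$. The contribution of $g$ is smaller by a factor $O\{(h/n)^p\}$. With probability tending to one, $|\psi'\varepsilon|\le h^{3/4}$. Equations (10) and (11) now give $\|z-f\|\ge c\sqrt h$.

*Case 2: $\delta(x_0)<h^{2p}$.* On the side of $x_0$ found in Step 2, place bumps $\psi_j$ with centers $x_0\pm3jh$, for $1\le j\le h/4$. There $\delta\le Ch^{2p}$. The vectors $\psi_j+A_\theta\psi_j$ have disjoint supports, which avoid the jump. By (11), they have norm at most $C\sqrt h$, and $|\psi_j'A_\theta f|\le Ch^{p+1}n^{-p}\le C$. Squaring (10) and summing over $j$ gives

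$$\sum_j(\psi_j'\varepsilon)^2\le Ch\|z-f\|^2+Ch .$$

The variables $\psi_j'\varepsilon$ are independent, with variances of order $h$. With probability tending to one, the left side is at least $ch^2$ for both possible sides of $x_0$. Again $\|z-f\|^2\ge ch$.

In both cases $\|z-f\|^2\ge c\rho$, with $c$ independent of $\eta$. This contradicts (6) for small $\eta$, and proves the lower bounds and Remark 1. □

### A.2 Proof of the upper bounds in Theorems 1 and 3

For each possible set of break sites, we construct $\theta^*\in V$ such that, for every $f\in\mathcal F$ with those break sites,

$$\mathcal E_{\theta^*}(f)+\mathcal L_{\theta^*}\le C(T+\rho),\qquad\sup|\theta^*|\le Cn^2.\tag{12}$$

There are at most $(n+1)^J$ such sets, so the upper bounds follow from (2) and (5). If there is no break, take $\theta^*=\theta_+$. Otherwise we verify the conditions of Lemma 2. Condition (iii) holds with $K=0$ whenever $\theta^*\le\theta_+$. The second bound in (12) will be evident from the formulas.

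*Splines of any degree.* We use uniform B-splines, which are non-negative, sum to one and are supported on $q+1$ cells (de Boor 2001). Take $w=\max(\ell,T)$. Give the coefficient $\theta_-$ to each B-spline whose support meets $\{d\le w\}$, and $\theta_+$ to the others. Then $\theta_-\le\theta^*\le\theta_+$, with $\theta^*=\theta_-$ for $d\le w$ and $\theta^*=\theta_+$ for $d>(q+2)w$.

Lemma 2 gives the bound $C(T+\sqrt\ell)$. This settles $q\le1$, and also $q\ge2$ when $\ell\le T^2$.

*Splines with $q\ge2$ and $\ell>T^2$.* Let $T\le w\le\ell/\sqrt\Lambda$ and $\kappa>0$. For a break site $x_0$, let $c_j$ be the B-spline coefficients of $(x-x_0)^2/w^2$. By Marsden's identity, $c_j$ is the average of $(t-x_0)(t'-x_0)/w^2$ over pairs of distinct interior knots $t,t'$ of the $j$th B-spline.

Give the coefficient $\theta_-+\kappa c_j$ to each B-spline whose support comes within $(q+2)\ell$ of $x_0$. For $m\ge m_0$, different breaks involve different B-splines. Give all remaining B-splines the coefficient $\theta_+$. Then

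$$\begin{aligned}\theta^*&=\theta_-+\kappa(d/w)^2&&\text{for }d\le(q+2)\ell,\\ \theta^*&\ge\theta_-+\min(\kappa\Lambda,D)&&\text{for }d>(q+2)\ell,\\ \theta^*&=\theta_+&&\text{for }d>(2q+3)\ell.\end{aligned}$$

The second line holds because the relevant supports are farther than $\ell$ from $x_0$, so that $c_j\ge\ell^2/w^2\ge\Lambda$.

First take $w=\ell/\sqrt\Lambda$ and $\kappa=(2q+3)^{-2}/3$. Then $\kappa c_j\le\Lambda/3\le D$ for the modified coefficients, so $\theta^*\le\theta_+$. Lemma 2 gives $C(T+b)$.

Alternatively, take $w=T$ and $\kappa=2p$. Then $\kappa\Lambda\ge D$, so (i) and (ii) hold. Condition (iii) holds with the intervals of radius $(2q+3)\ell$ around the break sites. Lemma 2 gives $C(T+a)$. The better of the two choices proves (12).

*Cosines.* Fix $\beta$ with $2p/(2p+1)^2<\beta<1/(2p+1)$. The spaces $\mathcal C_m$ are nested, and $\rho=O(T)$ at $m=\lfloor n^\beta\rfloor$. We may therefore assume $m\le n^\beta$.

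The space $\mathcal C_m$ consists of the polynomials of degree less than $m$ in $u=\cos(\pi\omega)$. For a break site $x_0$, put $t=\{u(x)-u(x_0)\}/2$. Since $x_0$ stays away from the boundary, $n|t|\asymp|x-x_0|$ on the whole range. For odd $\mu\ge3$, let

$$F_\mu(t)=\frac{\sin(\mu\arcsin t)}{\mu t}.$$

This is a polynomial of degree $\mu-1$, and its square is a normalized Fejér kernel. The usual estimates are

$$|F_\mu|\le\min\{1,(\mu|t|)^{-1}\},\qquad c\min(1,\mu^2t^2)\le1-F_\mu^2\le C\mu^2t^2.\tag{13}$$

*Case 1: $b\le a$.* Let $\mu$ be the largest odd integer with $2J(\mu-1)<m$. Take $w=\ell/\sqrt\Lambda$ and

$$\theta^*=\theta_-+D\prod_{\text{breaks}}\{1-F_\mu(t)^2\}\le\theta_+ .$$

By (13) and the separation of the breaks, the product is of order $\min\{1,(d/\ell)^2\}$. It is also at least $1-C(\ell/d)^2$. These bounds give (i) and (ii). Lemma 2 yields $C(T+b)$, and $b\asymp\rho$ in this case.

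*Case 2: $b>a$.* Now $m\ge n^{1/(4p+1)}$. Put

$$s=\lceil2\log(1+b/a)\rceil\le C\Lambda,\qquad w=\max\{\ell e^{-s}/\sqrt\Lambda,\ T\}.$$

Then $\sqrt w\le C(a+T)$, $w\le\ell/\sqrt\Lambda$ and $(\ell/w)^2\le\Lambda e^{2s}$. Let $r$ be a large constant, chosen below. Let $\nu$ and $\mu$ be the largest odd integers with $2s\nu\le m/3$ and $(2r+2)\mu\le m/3$. Define

$$\theta^*=\theta_++\sum_{\text{breaks}}G,\qquad G=\Psi\cdot\{(nt/w)^2-D\},\qquad\Psi=F_\nu(t)^{2s}F_\mu(t)^{2r+2}.$$

The degree is less than $m$, and $0\le\Psi\le1$.

Consider one summand, and write $d_*=|x-x_0|$. We have

$$D+G=(1-\Psi)D+\Psi\,(nt/w)^2\ge\min\{D,(nt/w)^2\}.\tag{14}$$

In particular, $G\ge0$ when $d_*\ge w\Lambda$. By (13), $1-\Psi\le C(d_*/\ell)^2$, so $D+G\le C$ when $d_*\le w$. Also by (13),

$$G\le C(\ell/w)^2F_\nu^{2s}F_\mu^{2r},\qquad|F_\nu|\le C_1s\ell/d_* .\tag{15}$$

Since $(\ell/w)^2\le\Lambda e^{2s}$, it follows that

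$$G\le C\Lambda(s\ell/d_*)^2\qquad\text{when }d_*\ge eC_1s\ell.\tag{16}$$

Thus the summands of all breaks but the nearest are non-negative and $o(1)$. Conditions (i) and (ii) follow from this, (14) and the bound on $D+G$.

It remains to check (iii). Within distance $d_0n/3$ of $x_0$, the derivative of $\arcsin t$ with respect to $x$ is of order $1/n$. The zeros of $F_\mu$ there, together with $x_0$, therefore have spacings of order $\ell$. Within distance $2H$ of one of these zeros,

$$|F_\mu|\le CH/\ell\le Cn^{\beta-1/(2p+1)} .$$

By (15), we can choose the constant $r$ so that $G\le1$ at all such points.

Choose $C_2\ge eC_1$ so that the bound in (16) is at most $\Lambda/(4p+2)$ when $d_*\ge C_2s\ell$. On each side of each break, list the zeros up to and including the first one beyond distance $C_2s\ell$. Let the $I_j$ be the intervals between consecutive listed zeros of the same break, with $2H$ removed from each end. One of these intervals contains the break. There are $K\le Cs$ of them, their $H$-neighborhoods are disjoint, and $\theta^*\le\theta_++C$ on $I_j^+\setminus I_j$.

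Outside the $I_j$, we have $\theta^*\le\theta_++C+\Lambda/(4p+2)$. By (16), $\theta^*\le\theta_++C$ once $d\ge Cs\ell\sqrt\Lambda$. Since $\ell\le n^{1-1/(4p+1)}$,

$$\sum_{k\notin\cup I_j}e^{\theta_k^*-\theta_+}\le Cn+Cn^{1/(4p+2)}s\ell\sqrt\Lambda\le Cn .$$

So (iii) holds, and Lemma 2 gives $C(T+sa)\le C(T+\rho)$. This proves (12).

Finally, the critical dimensions follow by solving $\rho\asymp T$, since $\rho$ decreases in $m$. Near $m=n^{2p/(2p+1)^2}$, the ratio $b/a$ is a positive power of $n$, so that $\min(a,b)=a$ and $\log(1+b/a)\asymp\Lambda$. □

### A.3 Proof of Theorem 2

Only the upper bound remains. The construction is related to the neighborliness of cyclic polytopes (Gale 1963). The space $V$ consists of the polynomials of degree at most $2J$ in $u=\cos(M\pi\omega)$, which has period $2N/M$ in $x$.

Given the break sites $i_j$, let $U$ be the union of the intervals $u([i_j-p,i_j+1])$. If there is no break, use the single site $\lfloor n/2\rfloor$. Put $\mathcal K=\{k:u(k)\in U\}$. The set $U$ has at most $J$ components. Hence some polynomial $G$ of degree at most $2J$ is negative on $U$ and positive at the finitely many values $u(k)$ with $k\notin\mathcal K$.

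Take $\theta=tG(u)$ and let $t\to\infty$. Then $S_\theta$ converges to the orthogonal projection $P$ onto

$$\{z:(Bz)_k=0\text{ for all }k\notin\mathcal K\}.$$

Fix $t$ so large that $\|S_\theta-P\|\le1/n$.

The preimage of $U$ consists of the periodic translates of the intervals $[i_j-p,i_j+1]$ and of their mirror images. Therefore $|\mathcal K|\le CM$. Moreover, $\mathcal K$ contains the $p$ differences that straddle each break, and $p$ consecutive indices in every period.

It follows that the range of $P$ contains all piecewise polynomials of degree less than $p$ on some partition that respects the breaks and has pieces of length at most $Cn/M$. Taylor's formula gives $f'(I-P)f\le CnM^{-2p}\le CT$, and $\operatorname{tr}P=p+|\mathcal K|\le CT$. The same bounds hold for $S_\theta$. Apply (5) to these penalties, one for each set of break sites. □

### A.4 Proof of Theorem 4

Given $\theta$ and $y$, the mean of $z$ is $S_\theta y$. Hence

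$$E(\|z-f\|^2\mid y)\ge E(\|S_\theta y-f\|^2\mid y).$$

Drawing $\theta$ from its posterior is a randomized rule, so (a) follows.

For (b), let $\pi$ be the prior on $\theta$, and take $\theta^*$ from (12). Its coefficients in the basis of Sect. 4 are at most $n^{C_0}$ in absolute value, for some constant $C_0$. For cosines this follows from orthonormality. For splines, the $j$th derivative of each polynomial piece with respect to $\omega$ is at most $Cm^j\sup|\theta^*|$.

Let $v\le Cm$ be the number of basis functions, including the constant. Each is bounded by one. Under the Cauchy hyperpriors, the following event has probability at least $n^{-C}$: the value $\log\xi_1$ is within $1/v$ of the constant coefficient of $\theta^*$, and $-\log(\xi_1\xi_2)\in[2C_0\Lambda,2C_0\Lambda+1]$.

On this event, each $\phi_j$ has standard deviation between $n^{C_0}/2$ and $n^{C_0+2}$. It therefore falls within $1/v$ of its target with probability at least $n^{-C}$. Thus

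$$\pi\Big(\max_k|\theta_k-\theta_k^*|\le1\Big)\ge e^{-Cm\Lambda}.\tag{17}$$

Put $\Phi(\theta)=\mathcal E_\theta(y)+\mathcal L_\theta-\|\varepsilon\|^2$, so that the posterior of $\theta$ is proportional to $e^{-\Phi/2}\pi$. By Lemma 4, Lemma 3 applies to $V$ with $\kappa=Cm$. On the event of Lemma 3, inequalities (2) and (3) give

$$\tfrac12\mathcal E_\theta(f)+\tfrac14\operatorname{tr}S_\theta^2-Cm\Lambda\le\Phi(\theta)\le\tfrac32\mathcal E_\theta(f)+\mathcal L_\theta+Cm\Lambda\tag{18}$$

for all $\theta\in V$. Every $\theta\in V$ has at most $Cm$ monotone runs. By (4), Lemma 1(a) and the lower bound in (18),

$$E(\|z-f\|^2\mid\theta,y)=\|S_\theta y-f\|^2+\operatorname{tr}S_\theta\le C\Phi(\theta)+C'm\Lambda .$$

The Kullback–Leibler divergence of the posterior from $\pi$ is non-negative. As in the usual variational argument (e.g., Zhang 2006), this gives

$$E\{\Phi(\theta)\mid y\}\le-2\log\int e^{-\Phi/2}\,d\pi\le C(T+\rho+m\Lambda).$$

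The last step uses (12), (17) and the upper bound in (18).

Off the event of Lemma 3, the posterior expected loss is at most $C(n+\|\varepsilon\|^2)$, which contributes $o(1)$ to the expectation. Since $T+\rho\asymp R(V)$, part (b) follows. □
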